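# How Far Can a Prior Raise the Breakdown Point of Robust Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior information has been proposed as a way to raise the breakdown point of linear regression under adaptive attacks on the responses. We determine how far this can go, for any estimator. The coefficient vector in $\mathbb R^d$ is drawn from a prior that the attacker knows, and breakdown occurs when no estimator has smaller mean squared error than the prior mean. For a normal design, in the limit of many samples and then small noise, the breakdown point is exactly $1/2$ for every Gaussian prior. Its largest value is $1-\Theta(1/\log d)$ over log-concave priors and $d/(d+1)$ over all priors with finite variance. The impossibility results hold for every design, sample size and noise level. The main step is to show that every log-concave law on $\mathbb R^d$ is a mixture of laws with $O(\log d)$ atoms, all having exactly the same mean. This order is optimal. The proof uses the recently established Kannan–Lovász–Simonovits inequality.

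*Keywords:* Robust regression; Breakdown point; Log-concave prior; Stochastic localization

## 1 Introduction

An attacker who controls half of the responses in a regression can make a false coefficient vector fit as well as the true one. A prior might break this tie. Motivated by corrupted satellite data, Fan et al. (2022) added a Gaussian prior to hard-thresholding regression. The convergence condition for their algorithms, TRIP and BRHT, admits more corruption as the prior weight grows. In return, the error bound acquires a term proportional to the error of the prior mean. This leaves open how much corruption a better algorithm, or a better prior, could tolerate.

The classical breakdown point cannot answer the question, because an estimator that always returns the prior mean never breaks down. We therefore ask when the data stop being useful. We call the corruption level beyond which no estimator improves on the prior mean the *Bayesian breakdown point*. It depends on the shape of the prior as follows, for a normal design with many samples and small noise.

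| Class of priors on $\mathbb R^d$ | Largest Bayesian breakdown point | Example |
|---|---|---|
| Gaussian, or centrally symmetric | $1/2$ | Every such prior |
| Log-concave | $1-\Theta(1/\log d)$ | Independent exponentials |
| All with finite variance | $d/(d+1)$ | Vertices of a simplex |

The middle row is our main result. Log-concave priors are the natural extension of the framework of Fan et al., since they are the priors whose penalty $-\log p(w)$ is convex. They include sign and order constraints. Such priors can carry the breakdown point beyond $1/2$, and even towards one, but only at a logarithmic rate in the dimension.

To make the data useless, the attacker hides the true coefficient among a few decoys whose posterior mean is exactly the prior mean. Carathéodory's theorem suggests that $d+1$ points are needed, and for general priors they are. We prove that $O(\log d)$ points suffice for every log-concave prior.

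Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes an attack and an estimator. Section 5 states the general bounds, Section 6 treats the exponential prior, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

For adaptive response corruption with a normal design, hard thresholding tolerates a fraction $1/65$ (Bhatia et al., 2015), and $L_1$ regression tolerates about $0.239$ (Dwork et al., 2007; Karmalkar and Price, 2019). Least median of squares reaches $1/2$ (Rousseeuw, 1984). Fan, Ng and Hu (2023) improve the guarantees for hard thresholding by updating the prior iteratively. Diakonikolas et al. (2026) obtain minimax rates under response contamination. These results do not bound what an arbitrary estimator can gain from a prior. Our definition is close in spirit to that of Genton and Lucas (2003), for whom breakdown means that the clean observations no longer matter.

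Beyond $1/2$, list-decodable regression returns a short list of candidates (Karmalkar et al., 2019; Raghavendra and Yau, 2020). The block attack and the list-size argument used below are standard in that literature. Van Ommen et al. (2016) study prediction from an adversarially chosen list on finite spaces. The constant in our bound for general priors comes from generalizations of Jung's theorem (Grünbaum, 1959; Henk, 1992; Bădoiu and Clarkson, 2008).

Our decomposition is related to complete mixability, which asks for copies of a random variable with constant sum (Wang and Wang, 2011). Equal weights cannot give our theorem. They require at least $d+1$ copies for the uniform law on a simplex, and no finite number works for the exponential law.

We use stochastic localization (Eldan, 2013; Lee and Vempala, 2017). It was applied to independent sums by Eldan et al. (2020) and to couplings by Alberts et al. (2025). Song (2026) and Hua, Song and Tudose (2026) write subgaussian vectors as sums of boundedly many dependent Gaussians, and our Lemma 6 adapts the martingale argument in Song's Lemma 2.4. The preprint arXiv:2612.43060 compares independent log-concave sums with Gaussians in convex order, whereas we need exact cancellation. Our main external input is the Kannan–Lovász–Simonovits (KLS) inequality, stated in Section 5. To our knowledge, neither the logarithmic decomposition nor the resulting breakdown point has appeared before.

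## 3 Problem Formulation

We observe $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and
$$y=X^Tw^*+b+\epsilon,\qquad \|b\|_0\le k,\qquad \epsilon\sim\mathcal N(0,\sigma^2I).$$
The coefficient $w^*$ has prior $\mu$, with mean $w_0$ and variance $V=\mathbb E\|w^*-w_0\|^2\in(0,\infty)$. The variables $w^*,X,\epsilon$ are independent. The attacker sees all three, and knows the prior and the estimator. We write $\|\cdot\|$ for the Euclidean or operator norm, and $C,c$ for positive universal constants.

The *gain* is the fraction of the prior variance that the data can remove:
$$\mathcal G_{n,k,\sigma}(\mu)=1-\frac1V\inf_{\hat w}\ \mathbb E\sup_{\|b\|_0\le k}\|\hat w(X,y)-w^*\|^2 .$$
The infimum is over Borel estimators, so the supremum is universally measurable. The choice $\hat w=w_0$ shows that the gain is nonnegative.

**Definition 1 (Bayesian Breakdown Point).** For independent $x_i\sim\mathcal N(0,I)$, let
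$$\mathcal G(\mu,\alpha)=\liminf_{\sigma\downarrow0}\ \liminf_{n\to\infty}\ \mathcal G_{n,\lceil\alpha n\rceil,\sigma}(\mu),\qquad \alpha^*(\mu)=\sup\{\alpha<1:\mathcal G(\mu,\alpha)>0\}.$$

An *$m$-list* consists of points $w_1,\dots,w_m$ and probabilities $p_1,\dots,p_m$ summing to one. Repetitions and zero weights are allowed. Its barycenter is $\bar w=\sum_jp_jw_j$.

**Definition 2 (Decomposability).** A random $m$-list *represents* $\mu$ if $\mathbb E\sum_jp_j\delta_{w_j}=\mu$. The prior is *$m$-decomposable* if some such list has $\bar w=w_0$ almost surely.

**Definition 3 (Certificate).** An *$m$-certificate* is a continuous, $\mu$-integrable function $f$ on $\operatorname{supp}\mu$ such that every $m$-list in $\operatorname{supp}\mu$ satisfies
$$\sum_jp_jf(w_j)\le\|\bar w-w_0\|^2. \tag{1}$$

## 4 Methodology

Random lists give attacks, and certificates give estimators.

### 4.1 BDA: Block Decoy Attack

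> **Algorithm 1 (BDA).**
> **Require:** $X,\epsilon,w^*$, a random $m$-list representing $\mu$, and $k\ge(1-1/m)n$.
> 1. Partition $[n]$ into fixed blocks $S_1,\dots,S_m$, each of size at least $n-k$.
> 2. Draw the list and an index $J\sim p$ from their conditional law given $w_J=w^*$.
> 3. **Return** $y_i=x_i^Tw_j+\epsilon_i$ for $i\in S_j$.

Block $S_J$ is untouched. Given the list, the output carries no further information about $J$.

**Lemma 1.** *Let $k\ge(1-1/m)n$. For every design, every $\sigma\ge0$ and every random $m$-list representing $\mu$,*
$$\mathcal G_{n,k,\sigma}(\mu)\le\mathbb E\|\bar w-w_0\|^2/V.$$

### 4.2 LIBI: List Decoding with Ball Intersection

> **Algorithm 2 (LIBI).**
> **Require:** $X,y,\alpha,\sigma$, an $m$-certificate $f$, and parameters $\eta,t,h,\varrho>0$.
> 1. Call $w$ a candidate if $|y_i-x_i^Tw|<2t\sigma$ for at least $(1-\alpha-\eta)n$ indices.
> 2. Scan a countable dense subset of $\operatorname{supp}\mu$. Keep each candidate at distance at least $h$ from those already kept. Return $0$ if none, or more than $m$, are kept.
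> 3. Intersect the closed balls of radius $r(w)=(\|w-w_0\|^2-f(w))^{1/2}$ around the kept points.
> 4. **Return** the least-norm point of the intersection, projected onto $B(0,\varrho)$.

This estimator shows what is statistically possible. We make no claim about its running time.

**Lemma 2.** *If $f$ is an $m$-certificate and $\alpha<m/(m+1)$, then $\mathcal G(\mu,\alpha)\ge V^{-1}\int f\,d\mu$.*

## 5 Theoretical Breakdown Analysis

We begin with arbitrary priors.

**Theorem 1.** *Let $\mu$ be a prior on $\mathbb R^d$ with $0<V<\infty$.*

*(a) If $2\le m\le d+1$ and $k\ge(1-1/m)n$, then for every design and noise level,*
$$\mathcal G_{n,k,\sigma}(\mu)\le\frac{d+1-m}{md}.$$

*(b) For the uniform prior on the vertices of a regular simplex, $\mathcal G(\mu,\alpha)$ equals this bound when $1-1/m\le\alpha<m/(m+1)$. The maximum of $\alpha^*(\mu)$ over all priors is $d/(d+1)$.*

*(c) Every prior has $\mathcal G(\mu,\alpha)=1$ for $\alpha<1/2$. If $\mu$ is symmetric about $w_0$, then $\mathcal G_{n,k,\sigma}(\mu)=0$ for every design, noise level and $k\ge n/2$. In that case $\alpha^*(\mu)=1/2$.*

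Part (c) is the familiar reflection argument. It covers the Gaussian priors of TRIP and BRHT, however concentrated they are. The experiments of Fan et al. above one half do not contradict it, because their attack never looks at $w_0$.

The next two theorems use the following result.

**KLS inequality** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). *There is a universal constant $\Psi\ge1$ such that, for every law $\nu$ with a log-concave density on $\mathbb R^d$ and every locally Lipschitz $\varphi$,*
$$\operatorname{Var}_\nu\varphi\le\Psi\,\|\operatorname{Cov}\nu\|\int\|\nabla\varphi\|^2d\nu. \tag{2}$$

See also the work of Song and Zhang cited there, and Balasubramanian and Kasiviswanathan (2026).

**Theorem 2.** *Every prior $\mu$ with a log-concave density on $\mathbb R^d$ is $m$-decomposable for some $m\le C\log(ed)$. Consequently, for every design, sample size and noise level,*
$$k\ge\Big(1-\frac1{C\log(ed)}\Big)n\quad\Longrightarrow\quad\mathcal G_{n,k,\sigma}(\mu)=0 .$$

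Theorem 4 below shows that the order $\log d$ is optimal in both statements. The proof of Theorem 2 starts from equally weighted lists that have the correct barycenter with high probability.

**Theorem 3.** *Let $\mu$ have a log-concave density on $\mathbb R^d$, and let $m$ be a positive multiple of $8$. There are dependent vectors $W_1,\dots,W_m$, each with law $\mu$, such that*
$$\mathbb P\Big(\frac1m\sum_jW_j\ne w_0\Big)\le3md\,\exp\Big(-\frac{m}{30720\,\Psi}\Big).$$

We generate the copies as martingales. Their noises are correlated enough to cancel large early fluctuations, but weakly enough that a matrix Chernoff bound survives. To pass to Theorem 2, each point of a failed list is placed in a new list whose other members are tilted against it. The tilts cancel on average, and repetition removes all the failed mass.

The proofs use (2) only in dimension $d$. Klartag's (2023) published bound $\Psi\le C\log(ed)$ therefore gives Theorem 2 with $\log^2(ed)$, independently of the 2026 preprints.

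## 6 Application: Nonnegative Coefficients

Suppose the coefficients are known to be nonnegative and to have mean one. The maximum-entropy prior is the law $\mu_d$ of $d$ independent standard exponentials.

**Theorem 4.** *(a) If $m\ge2$, $d\ge26m^2e^m$ and $\alpha<m/(m+1)$, then $\mathcal G(\mu_d,\alpha)\ge e^{-m}/m$. Hence, for all large $d$,*
$$1-\frac1{\log d-2\log\log d-4}\ \le\ \alpha^*(\mu_d)\ \le\ \sup_{\mu\text{ log-concave}}\alpha^*(\mu)\ \le\ 1-\frac c{\log d}.$$

*(b) If $1/2\le\alpha<2/3$, then $\mathcal G(\mu_d,\alpha)\to1-\pi^2/12$ as $d\to\infty$.*

*(c) If $\mu$ is log-concave with independent coordinates and $k\ge(1-1/m)n$, then $\mathcal G_{n,k,\sigma}(\mu)\le Ce^{-cm}$ for every design and noise level.*

At 60% corruption, the data can thus remove about 17.8% of the variance of a high-dimensional exponential prior, and none of the variance of a Gaussian prior. At every fixed $\alpha<1$, the gain for $\mu_d$ stays bounded away from zero as $d$ grows. By (c), however, it is exponentially small in $1/(1-\alpha)$.

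## 7 Conclusion

Against an attacker who knows it, a symmetric prior cannot move the Bayesian breakdown point past $1/2$. An asymmetric log-concave prior can move it to $1-\Theta(1/\log d)$, and a general prior to $d/(d+1)$. No estimator goes further.

We have not determined the constant in front of $\log d$. Nor have we determined whether the gains in Theorem 4 are attainable in polynomial time from $O(d)$ samples.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

We repeatedly use the identity
$$\sum_jp_j\|w_j-z\|^2=\sum_jp_j\|w_j-\bar w\|^2+\|\bar w-z\|^2. \tag{3}$$

### A.1 Proof of Lemma 1

Fix an estimator with finite risk, and let
$$r(w)^2=\mathbb E\sup_{\|b\|_0\le k}\|\hat w(X,X^Tw+b+\epsilon)-w\|^2 .$$
Take $w_1,\dots,w_m$ with $r(w_j)<\infty$, and form $y$ as in step 3 of BDA. For every $j$, this vector differs from $X^Tw_j+\epsilon$ in at most $k$ entries. By Jensen's inequality, the point $z=\mathbb E\hat w(X,y)$ satisfies
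$$\|z-w_j\|\le r(w_j),\qquad j=1,\dots,m. \tag{4}$$
By (3),
$$\sum_jp_jr(w_j)^2\ge\sum_jp_j\|w_j-w_0\|^2-\|\bar w-w_0\|^2.$$
Averaging over the list gives $\int r^2d\mu\ge V-\mathbb E\|\bar w-w_0\|^2$. ∎

### A.2 Proof of Lemma 2

Let $r$ be as in LIBI. It is real by (1) applied to a single point. By (1) and (3), every $m$-list satisfies
$$\min_z\sum_jp_j\big(\|z-w_j\|^2-r(w_j)^2\big)\le0,$$
where $z$ ranges over the convex hull of the points. By the minimax theorem, any $m$ of the balls $B(w,r(w))$ have a common point.

Choose $\eta>0$ with
$$(m+1)(1-\alpha-\eta)-\tbinom{m+1}2\eta>1.$$
Choose $s,t>0$ so that a standard normal $g$ has $\mathbb P(|g|\le s)<\eta$ and $\mathbb P(|g|>t)<\eta$. Put $h=4t\sigma/s$. By the law of large numbers, and its uniform version for slabs, the following hold with probability tending to one:

- At most $\eta n-1$ indices have $|\epsilon_i|>t\sigma$.
- For every unit vector $u$, at most $\eta n$ indices have $|x_i^Tu|\le s$.

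On this event, for every attack, the candidates form an open set containing $w^*$. Two candidates at distance at least $h$ fit at most $\eta n$ common indices. By inclusion–exclusion, at most $m$ candidates are kept. By density, one of them is within $h$ of $w^*$.

If also $\|w^*\|\le\varrho$, the error is at most
$$h+\max\{r(w):w\in\operatorname{supp}\mu,\ \|w-w^*\|\le h\}.$$
In all other cases it is at most $\varrho+\|w^*\|$. Let $n\to\infty$, then $\sigma\to0$, then $\varrho\to\infty$. The limiting risk is at most $\int r^2d\mu=V-\int f\,d\mu$. ∎

### A.3 Proof of Theorem 1

(a) Put
$$\gamma=\prod_{j=m}^d(1-j^{-2})=\frac{(m-1)(d+1)}{md},$$
and take $r$ from A.1. By (4), any $m$ of the balls $B(w,r(w))$ intersect. We claim that all the balls $B(w,r(w)/\sqrt\gamma)$ share a point $z$. This gives $\int r^2d\mu\ge\gamma\,\mathbb E\|w^*-z\|^2\ge\gamma V$, as required.

By compactness it suffices to treat finitely many balls with positive radii $r_i$. Translate so that $z=0$ minimizes $\max_i\|z-w_i\|/r_i$, and call the minimum $\rho$. We may assume $\rho>1$. By optimality and Carathéodory's theorem, $0$ is a convex combination of at most $d+1$ unit vectors $u_i=w_i/\|w_i\|$ with $\|w_i\|=\rho r_i$.

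We now prune these vectors. Suppose that $N$ points, with repetitions allowed, lie on a sphere of radius $s$ whose center $o$ is a convex combination of them. Delete a point of least weight. The point $q$ of the remaining convex hull nearest to $o$ satisfies $\|q-o\|\le s/(N-1)$. It is a convex combination of remaining points $u$ with $\langle u-q,q-o\rangle=0$. These points lie on a sphere about $q$ of squared radius at least $s^2(1-(N-1)^{-2})$.

Applying this step for $N=d+1,\dots,m+1$ gives a convex combination $q=\sum_{j\le m}p_ju_j$ with
$$1-\|q\|^2=\sum_jp_j\|u_j-q\|^2\ge\gamma.$$
Let $x$ lie in the corresponding $m$ balls. Then $x\neq0$, and
$$2\langle x,w_j\rangle\ge\|x\|^2+(1-\rho^{-2})\|w_j\|^2\ge2\sqrt{1-\rho^{-2}}\,\|x\|\,\|w_j\|.$$
Hence $\sqrt{1-\rho^{-2}}\le\langle x/\|x\|,q\rangle\le\sqrt{1-\gamma}$. Thus $\rho\le1/\sqrt\gamma$, which proves the claim.

(b) Take unit vertices $v_i$ with pairwise inner products $-1/d$. A probability vector $q$ with at most $m$ nonzero entries satisfies
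$$\Big\|\sum_iq_iv_i\Big\|^2=\Big(1+\frac1d\Big)\sum_iq_i^2-\frac1d\ge\frac{d+1-m}{md}.$$
This constant is therefore an $m$-certificate, and Lemma 2 applies. Taking $m=d$ here and $m=d+1$ in (a) gives the maximal breakdown point.

(c) The function $\|w-w_0\|^2$ is a 1-certificate. For a symmetric prior, apply Lemma 1 to the equally weighted list $(W,2w_0-W)$ with $W\sim\mu$. ∎

## Appendix B: Proof of Theorem 3

We may assume that $\mu$ has compact support. Indeed, couplings of its recentered restrictions to growing balls are tight, and the event that the sum vanishes is closed. After an affine map, $\mu$ has mean zero and covariance $I$.

Write $m=8\ell$. We may assume $\ell\ge60\Psi$, since otherwise the bound exceeds one. Set
$$T=1/\Psi,\qquad t_0=60/\ell\le T\le1.$$

### B.1 Localization of One Copy

Let $\mu_t(dx)\propto\exp(\theta_t^Tx-x^TQ_tx/2)\,\mu(dx)$ have mean $a_t$ and covariance $A_t$. For a Brownian motion $B$, start from $\theta_0=0$ and $Q_0=0$, and solve
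$$d\theta_t=J_t\,dB_t+J_t^2a_t\,dt,\qquad dQ_t=J_t^2\,dt,\qquad J_t=\begin{cases}I,&t\le T,\\ A_t^{-1/2},&t>T.\end{cases}$$

We use the following standard facts (Eldan, 2013; Lee and Vempala, 2017; Klartag and Lehec, 2022). There is a unique strong solution for all times, and $A_t\succ0$. Integrals of bounded functions against $\mu_t$ are martingales, and
$$da_t=A_tJ_t\,dB_t,\qquad dA_t=\sum_iH_{i,t}\,(J_t\,dB_t)_i-A_tJ_t^2A_t\,dt, \tag{5}$$
where $H_{i,t}=\int(x-a_t)_i(x-a_t)(x-a_t)^Td\mu_t$. The vector $\theta_T$ has the law of $TW+\sqrt T g$, with $W\sim\mu$ and $g\sim\mathcal N(0,I)$ independent. Finally, the Brascamp–Lieb inequality gives $A_t\preceq Q_t^{-1}$.

Define
$$\bar A=\mathbb EA_T,\qquad Y_t=\begin{cases}\mathbb E[A_T\mid B_s,\ s\le t],&t\le T,\\ e^{t-T}A_t,&t>T.\end{cases}$$
The next lemma collects estimates of a known type. For (c), compare Klartag and Lehec (2022).

**Lemma 3.** *(a) $Y_t-\bar A$ is a stochastic integral against $B$, and $0\preceq Y_t\preceq\Psi I$. The limit $a_\infty$ has law $\mu$.*

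*(b) $\bar A\succeq I/3$.*

*(c) $\mathbb P(\exists\,t\le t_0:\|A_t\|\ge2)\le d\,e^{-\ell/(3840\Psi)}$.*

*Proof.* (a) For the first claim, use martingale representation before $T$ and (5) afterwards. For $t>T$ we have $\dot Q_t=A_t^{-1}\succeq Q_t$, so $Q_t\succeq Te^{t-T}I$. This gives the bound on $Y_t$ and shows that $A_t\to0$. Thus $\mu_t\to\delta_{a_\infty}$, and the martingale property identifies the law of $a_\infty$.

(b) Poincaré constants are subadditive for independent sums, so that of $\theta_T$ is at most $T^2\Psi+T=2T$. The Jacobian of $a_T$ with respect to $\theta_T$ is $A_T\preceq I/T$. For a unit vector $u$, therefore,
$$1-u^T\bar Au=\operatorname{Var}(u^Ta_T)\le2T\,\mathbb E\|A_Tu\|^2\le2u^T\bar Au .$$

(c) For a unit vector $u$, put $H_u=\sum_iu_iH_{i,t}$ and $\tilde x=x-a_t$. By Cauchy–Schwarz and (2),
$$\|H_u\|_F^2=\operatorname{Cov}_{\mu_t}(u^T\tilde x,\ \tilde x^TH_u\tilde x)\le2\sqrt\Psi\,\|A_t\|^{3/2}\|H_u\|_F .$$
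Third moments are symmetric, so $\|H_u\|_F^2=\sum_i\|H_{i,t}u\|^2$. Thus $\sum_iH_{i,t}^2\preceq32\Psi I$ while $\|A_t\|\le2$.

Let $M_t$ be the martingale part of $A_t$, so that $A_t\preceq I+M_t$. The second derivative of $\operatorname{tr}\exp$ at $M$ in direction $H$ is at most $\operatorname{tr}(e^MH^2)$. Hence $e^{-16\Psi\beta^2t}\operatorname{tr}e^{\beta M_t}$ is a supermartingale until $\|A_t\|$ reaches 2. At that time $\lambda_{\max}(M_t)\ge1$. The probability is therefore at most $d\exp(-\beta+16\Psi\beta^2t_0)$. Take $\beta=1/(32\Psi t_0)$. ∎

### B.2 Three Coupling Lemmas

The first lemma makes a sum of increments comparable to a single increment, using only weak correlations. Appending an identity block is an idea from the Gram–Schmidt walk design of Harshaw et al. (2024).

**Lemma 4.** *Let $A_1,\dots,A_\ell\succ0$ and $\lambda=\max_j\|A_j\|$. There is a matrix $N$, locally Lipschitz in $(A_j)$, with $\|N\|^2\le2$ and the following property. For $g\sim\mathcal N(0,I_{(\ell+1)d})$,*
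$$Ng=\Big(z_1,\dots,z_\ell,\ \lambda^{-1}\sum_jA_jz_j\Big),\qquad\text{with each }z_j\sim\mathcal N(0,I_d).$$

*Proof.* Let $E_j$ map $z\in\mathbb R^d$ to the vector with $z$ in block $j$, $A_jz/\lambda$ in the last block, and zeros elsewhere. Put
$$P_j=(E_jE_j^T)^{1/2}=E_jO_j,\qquad O_j=(E_j^TE_j)^{-1/2}E_j^T.$$
Then $0\preceq P_j\preceq\sqrt2I$, and $O_j$ has orthonormal rows.

Define $N_0=0$ and $N_j=|N_{j-1}-P_j|$, using the matrix absolute value. By induction, $0\preceq N_j\preceq\sqrt2I$. Also $N_j=(N_{j-1}-P_j)U_j$ for an orthogonal matrix $U_j$. Hence $N=N_\ell$ has the form $\sum_jE_jO_j'$, where each $O_j'$ has orthonormal rows. Take $z_j=O_j'g$. The absolute value is Lipschitz on symmetric matrices in Frobenius norm, so $N$ is locally Lipschitz. ∎

The second lemma extends the matrix Chernoff method (Tropp, 2012) to such correlated noises.

**Lemma 5.** *Let $B^1,\dots,B^\ell$ be standard Brownian motions in a common filtration, with joint covariation rate at most $2I_{\ell d}$. Let $Y^j$ be the process of B.1 driven by $B^j$, and let $S_t=\sum_jY_t^j$. With probability at least $1-2d\,e^{-\ell/(144\Psi)}$,*
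$$\tfrac12\ell\bar A\prec S_t\prec\tfrac32\ell\bar A\qquad\text{for all }t\ge0. \tag{6}$$

*Proof.* For $\beta=\pm1/(6\Psi)$, put
$$P_j=I+\beta Y_t^j,\qquad M_t=\frac12\sum_j(\log P_j-\beta\bar A).$$
Write $dP_j=\sum_iK_{ji}\,dB_i^j$. Let $L_{ji}$ and $L_{ji}'$ be the first and second derivatives of $\log(P_j+sK_{ji})$ at $s=0$. Itô's formula gives
$$dM_t=\frac12\sum_{j,i}L_{ji}\,dB^j_i+\frac14\sum_{j,i}L'_{ji}\,dt.$$

Let $q$ be the Hessian of $\operatorname{tr}\exp$ at $M_t$. It is a positive semidefinite bilinear form. Since the covariation rate is at most $2I$, the drift of $\operatorname{tr}e^{M_t}$ is at most
$$\frac14\sum_{j,i}\Big[\operatorname{tr}(e^{M_t}L_{ji}')+q(L_{ji},L_{ji})\Big].$$
Each bracket is the second derivative at zero of
$$s\mapsto\operatorname{tr}\exp\big(M_t-\log P_j+\log(P_j+sK_{ji})\big).$$
Lieb's (1973) theorem states that $P\mapsto\operatorname{tr}\exp(H+\log P)$ is concave on positive definite matrices, for every symmetric $H$. So every bracket is nonpositive, and $\operatorname{tr}e^{M_t}$ is a supermartingale. Since $M_0\preceq0$,
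$$\mathbb P\big(\exists\,t:\lambda_{\max}(M_t)\ge x\big)\le de^{-x}.$$

Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $(Y_t^j)^2\preceq\Psi Y_t^j$. The two signs of $\beta$ give, respectively,
$$72\Psi M_t\succeq5S_t-6\ell\bar A,\qquad72\Psi M_t\succeq6\ell\bar A-7S_t .$$
As $\bar A\succeq I/3$, a failure of (6) forces $\lambda_{\max}(M_t)\ge\ell/(144\Psi)$ for one of the signs. ∎

The third lemma turns two nearly Gaussian vectors into an exactly Gaussian sum. For $\Sigma\succ0$, call a pair $(D,Z)$ *$\Sigma$-regular* if, in some filtration, $D$ is measurable at time zero and $Z=Z_1$ for a continuous martingale with
$$Z_0=0,\qquad d\langle Z\rangle_t=\Xi_t\,dt,\qquad\tfrac12\Sigma\preceq\Xi_t\preceq\tfrac32\Sigma.$$

**Lemma 6.** *Two copies $(D,Z)$ and $(D',Z')$ of a $\Sigma$-regular pair can be coupled so that $D$, $D'$ and $Z+Z'$ are independent and $Z+Z'\sim\mathcal N(0,2\Sigma)$.*

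*Proof.* By Lévy's characterization, $Z=\int_0^1\Xi_t^{1/2}dB_t$ for a Brownian motion $B$. Divide $[0,1]$ into $N$ equal intervals. Let $\Xi^{(i)}$ be the average of $\Xi$ over interval $i-1$, with $\Xi^{(1)}=\Sigma$. Put
$$\zeta_i=(\Xi^{(i)})^{1/2}(B_{i/N}-B_{(i-1)/N}).$$
By Lebesgue differentiation and the Itô isometry, $\sum_i\zeta_i\to Z$ in $L^2$.

Generate two copies of the sequence $D,\Xi^{(1)},\zeta_1,\Xi^{(2)},\dots$ as follows. Draw $D$ and $D'$ independently. At step $i$, draw $\Xi^{(i)}$ and $\Xi'^{(i)}$ from their conditional laws given their own pasts. Then draw $(\zeta_i,\zeta_i')$ as a centered Gaussian with covariance
$$\frac1N\begin{pmatrix}\Xi^{(i)}&\Omega\\ \Omega&\Xi'^{(i)}\end{pmatrix},\qquad\Omega=\Sigma-\tfrac12(\Xi^{(i)}+\Xi'^{(i)}).$$
This matrix is positive semidefinite, because $\pm\Omega\preceq\Sigma/2$ and both $\Xi^{(i)}$ and $\Xi'^{(i)}$ dominate $\Sigma/2$.

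Each sequence has the correct law. Given the joint past, $\zeta_i+\zeta_i'\sim\mathcal N(0,2\Sigma/N)$. The conclusion therefore holds for the discretized pairs, and it passes to a weak subsequential limit. ∎

### B.3 Completion of the Proof

*One batch.* Run $\ell$ copies of the process in B.1, using a Brownian motion $\tilde B$ in $\mathbb R^{(\ell+1)d}$. Up to time $T$, take $(dB^1,\dots,dB^\ell)$ to be the first $\ell$ blocks of $N(A_t^1,\dots,A_t^\ell)\,d\tilde B_t$. The coefficients on $[0,T]$ are bounded and locally Lipschitz, so this system has a strong solution. After $T$, use independent increments.

By Lemma 4 and Lévy's characterization, each $B^j$ is a standard Brownian motion, and their joint covariation rate is at most $2I$. Thus each $W_j=a_\infty^j$ has law $\mu$, and Lemma 5 applies.

Let $\tau_1$ be the first time in $[0,t_0]$ at which some $\|A_t^j\|$ reaches 2. Let $\tau_2$ be the first time $t\ge T$ at which the inequalities in (6) fail. Each is infinite if no such time exists. By Lemmas 3(c) and 5, both are infinite outside an event of probability at most
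$$\delta_0=(\ell+2)\,d\,e^{-\ell/(3840\Psi)}.$$

For $t\le T$, put $D_t=\sum_ja^j_{t\wedge\tau_1}$, and let $D=D_T$. Lemma 4 and the bound $A_t^j\preceq I/t$ give $d\langle D\rangle_t\preceq h(t)I\,dt$, where $h=8$ on $[0,t_0]$ and $h=2/t^2$ on $(t_0,T]$. Moreover,
$$\bar h:=\int_0^Th(t)\,dt\le8t_0+2/t_0\le10/t_0=\ell/6.$$

For $t\ge T$, let $Z_t=\sum_j(a_t^j-a_T^j)$ until $\tau_2$. Its covariation rate is $e^{T-t}S_t$. After $\tau_2$, continue it with independent Gaussian increments of rate $e^{T-t}\ell\bar A$. Let $Z=Z_\infty$. The time change $t\mapsto1-e^{T-t}$ shows that $(D,Z)$ is $\ell\bar A$-regular. With probability at least $1-\delta_0$, we have $\sum_jW_j=D+Z$.

*Two batches.* Couple two copies of $(D,Z)$ by Lemma 6. Here and below, we attach the underlying vectors $W_j$ by their conditional laws. This gives $2\ell$ copies whose sum, with probability at least $1-2\delta_0$, equals
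$$U=D+D'+G.$$
The three terms are independent, and $G\sim\mathcal N(0,\Sigma)$ with $\Sigma=2\ell\bar A\succeq4\bar hI$.

*Four batches.* In law, $U$ is the value at time $T$ of the sum of three independent martingales,
$$D_t+D_t'+\int_0^t\big(h(s)/\bar h\big)^{1/2}\,\Sigma^{1/2}\,dB_s .$$
Its covariation rate lies between $(h/\bar h)\Sigma$ and $(h/\bar h)\Sigma+2hI\preceq\frac32(h/\bar h)\Sigma$. After a deterministic time change, $(0,U)$ is therefore $\Sigma$-regular. A second use of Lemma 6 gives $4\ell$ copies whose sum equals a centered Gaussian vector with probability at least $1-4\delta_0$.

*Eight batches.* Couple two such groups so that their Gaussian vectors are negatives of each other. The $8\ell$ copies sum to zero outside an event of probability at most $8\delta_0\le3md\,e^{-m/(30720\Psi)}$. ∎

## Appendix C: Proof of Theorem 2

Decomposability is affinely invariant, so assume that $\mu$ has mean zero and covariance $I$. For a finite positive measure $\rho$, write $|\rho|$ for its mass and $s(\rho)=\int\|x\|\,d\rho$. Call $\rho$ *centered* if $s(\rho)<\infty$ and $\int x\,d\rho=0$.

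The moment comparison for log-concave laws gives $d^2\le M_4:=\int\|x\|^4d\mu\le Cd^2$. Put $R=100M_4\sqrt d$. Choose a multiple $m$ of 8, with $m\le C\log(ed)$, for which the bound in Theorem 3 is at most
$$\delta=\frac1{2+8R^2}.$$

Let $\mathcal C$ be the cone of finite measures that are mixtures of centered probability measures with at most $m+1$ atoms. It is closed under countable sums of finite total mass. We prove that $\mu\in\mathcal C$.

### C.1 A Bounded Part of the Prior

Let $B=B(0,R)$ and $\eta=2M_4/R^2$. Define
$$u=\int_Bx\,d\mu,\qquad\Sigma_B=\int_Bxx^Td\mu,\qquad v=-(1-\eta)\Sigma_B^{-1}u.$$
Markov's inequality gives $\|u\|\le M_4/R^3$ and $\Sigma_B\succeq(1-M_4/R^2)I$. Hence $R\|v\|\le\eta$.

The measure $\nu=\mathbf 1_B\,(1-\eta+v^Tx)\,\mu$ is centered and log-concave, and $(1-2\eta)\mu|_B\le\nu\le\mu$. In particular $|\nu|\ge1/2$, and $\bar\nu=\nu/|\nu|$ has covariance $\Gamma\succeq I/2$. The remainder $\mu-\nu$ is centered, with
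$$s(\mu-\nu)\le2\eta\sqrt d+\frac{M_4}{R^3}\le\frac{5M_4\sqrt d}{R^2}=\frac1{20R}. \tag{7}$$

### C.2 Absorbing a Centered Measure

**Lemma 7.** *For every centered $\rho$, there is $0\le t\le8R\,s(\rho)$ such that $\rho+t\bar\nu\in\mathcal C$.*

*Proof.* For $w\ne0$, let $\omega(w)=4R\|w\|$ and
$$\nu_w=\Big(1-\frac{x^T\Gamma^{-1}w}{\omega(w)}\Big)\bar\nu .$$
The affine factor lies in $[1/2,3/2]$ on $B$. Thus $\nu_w$ is a log-concave probability measure, and its mean is $-w/\omega(w)$.

Apply Theorem 3 to $\nu_w$. The coupling can be chosen measurably in $w$ by the Kuratowski–Ryll-Nardzewski theorem. Indeed, the couplings with failure probability at most $\delta$ form nonempty subsets of the compact space of laws on $B^m$, and these subsets have a closed graph in $w$.

Form the random measure
$$\gamma_w=\delta_w+\frac{\omega(w)}m\sum_{j=1}^m\delta_{W_j}.$$
It has at most $m+1$ atoms and is centered with probability at least $1-\delta$. For $w=0$, take the unit mass at the origin. In either case,
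$$\mathbb E\gamma_w=\delta_w+\big(\omega(w)-x^T\Gamma^{-1}w\big)\bar\nu .$$

Integrate against $\rho(dw)$. The term linear in $w$ vanishes because $\rho$ is centered. Separating the outcomes in which $\gamma_w$ is centered from the others, we obtain
$$\rho+4R\,s(\rho)\,\bar\nu=\kappa+\rho',\qquad\kappa\in\mathcal C,\quad\rho'\ge0 .$$
The left side and $\kappa$ are centered, so $\rho'$ is centered. Furthermore,
$$s(\rho')\le\delta(1+4R^2)\,s(\rho)=\tfrac12s(\rho),\qquad|\rho'|\le\delta\big(|\rho|+4R\,s(\rho)\big).$$

Iterate, starting from $\rho_0=\rho$. Then $s(\rho_i)\le2^{-i}s(\rho)$ and $|\rho_i|\to0$. Summing the identities gives
$$\rho+4R\sum_{i\ge0}s(\rho_i)\,\bar\nu=\sum_{i\ge0}\kappa_i\in\mathcal C .\qquad∎$$

Applying Lemma 7 to $\rho=\bar\nu$ shows that $\bar\nu\in\mathcal C$. Now apply it to $\rho=\mu-\nu$. By (7), $t\le2/5<|\nu|$. Therefore
$$\mu=(\mu-\nu+t\bar\nu)+(|\nu|-t)\,\bar\nu\in\mathcal C .$$
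So $\mu$ is $(m+1)$-decomposable. The statement about the gain follows from Lemma 1. ∎

## Appendix D: Proof of Theorem 4

For $\mu_d$ we have $w_0=\mathbf 1$ and $V=d$. Write $w(i)$ for coordinate $i$ of $w$.

(a) Put $\xi_i=(w(i)-m)_+$ and
$$F=\frac1m\sum_i\xi_i^2,\qquad Z=F+2\sum_i\xi_i,\qquad\lambda=\int Z\,d\mu_d,\qquad f=F-|Z-\lambda|.$$
We show that $f$ is an $m$-certificate.

The function $\Phi_w(p)=\sum_i(p\,w(i)-1)_+^2$ is nonnegative and convex in $p$. Its tangent line at $p=1/m$ is $p(F+Z)-Z/m$. Let $\theta=\min(1,\lambda/Z)$, with $\theta=1$ if $Z=0$. Then
$$\Phi_w(p)\ge\theta\big(p(F+Z)-Z/m\big)\ge p\,\theta(F+Z)-\lambda/m.$$
Since $F\le Z$, we have $\theta(F+Z)\ge F+Z-2(Z-\lambda)_+=f+\lambda$. Hence
$$\Phi_w(p)\ge pf(w)+\lambda(p-1/m).$$

The function $(x-1)_+^2$ is superadditive on $[0,\infty)$, and $\sum_{j\le m}(p_j-1/m)=0$. So every $m$-list of nonnegative vectors satisfies
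$$\|\bar w-\mathbf 1\|^2\ge\sum_j\Phi_{w_j}(p_j)\ge\sum_jp_jf(w_j).$$

Let $N=de^{-m}$. Since $\mathbb E\xi_i^q=q!\,e^{-m}$ for $q\ge1$,
$$\mathbb EF=2N/m,\qquad\operatorname{Var}Z\le N(8+24/m+24/m^2)\le26N.$$
Thus $\mathbb Ef\ge2N/m-\sqrt{26N}\ge N/m$ when $N\ge26m^2$. Lemma 2 gives the stated gain.

For large $d$, the integer $m=\lfloor\log d-2\log\log d-4\rfloor$ meets the hypothesis, because $26<e^4$. Hence $\alpha^*(\mu_d)\ge1-1/(m+1)$. The upper bound is Theorem 2.

(b) By the Hoeffding–Fréchet bound, the smallest covariance of two standard exponentials is attained by $-\log U$ and $-\log(1-U)$, with $U$ uniform. It equals $1-\pi^2/6$. Every convex combination of two standard exponentials therefore has variance at least $g^2:=1-\pi^2/12$, with equality for the midpoint of this pair. Using the pair in each coordinate, Lemma 1 gives $\mathcal G(\mu_d,\alpha)\le g^2$.

For the converse, let $\Delta(w)$ be the quadratic Wasserstein distance from the empirical law of the coordinates of $w$ to the standard exponential law. It is continuous, and $\int\Delta\,d\mu_d\to0$. Given a 2-list and a uniform index $i$, couple $w_1(i)$ and $w_2(i)$ optimally with exponentials. The triangle inequality gives
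$$d^{-1/2}\|\bar w-\mathbf 1\|\ge g-\sum_jp_j\Delta(w_j).$$
Since $(g-x)_+^2\ge g^2-2gx$, the function $f=d(g^2-2g\Delta)$ is a 2-certificate. Apply Lemma 2.

(c) We may assume $m\ge8$. Apply Theorem 3 in dimension one, independently in each coordinate, with $8\lfloor m/8\rfloor$ equally weighted copies. By Cauchy–Schwarz, Jensen's inequality and the log-concave moment comparison,
$$\mathbb E\big(\bar w(i)-w_0(i)\big)^2\le\Big(\mathbb E\big(w^*(i)-w_0(i)\big)^4\ \mathbb P\big(\bar w(i)\ne w_0(i)\big)\Big)^{1/2}\le Ce^{-cm}\operatorname{Var}w^*(i).$$
Sum over $i$ and apply Lemma 1. ∎

## References

- Alberts, T., Xu, Y. and Ye, Q. (2025). Joint stochastic localization and applications. arXiv:2505.13410.
- Bădoiu, M. and Clarkson, K. (2008). Optimal core-sets for balls. *Comput. Geom.* 40.
- Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
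- Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. *NeurIPS*.
- Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response. arXiv:2604.04228.
- Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. *STOC*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- Fan, Z., Li, Z., Wang, J., Lin, D. K. J., Xiong, X. and Hu, Q. (2022). A Bayesian robust regression method for corrupted data reconstruction. arXiv:2212.12787.
- Fan, Z., Ng, S. H. and Hu, Q. (2023). A novel framework for improving the breakdown point of robust regression algorithms. arXiv:2305.12220.
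- Genton, M. and Lucas, A. (2003). Comprehensive definitions of breakdown points for independent and dependent observations. *JRSS B* 65.
- Grünbaum, B. (1959). On some covering and intersection properties in Minkowski spaces. *Pacific J. Math.* 9.
- Harshaw, C., Sävje, F., Spielman, D. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA* 119.
- Henk, M. (1992). A generalization of Jung's theorem. *Geom. Dedicata* 42.
- Hua, D., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. Preprint.
- Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. *NeurIPS*.
- Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*.
- Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Klartag, B. and Lehec, J. (2022). Bourgain's slicing problem and KLS isoperimetry up to polylog. *GAFA* 32.
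- Lee, Y. T. and Vempala, S. (2017). Eldan's stochastic localization and the KLS hyperplane conjecture. *FOCS*.
- Lieb, E. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11.
- van Ommen, T., Koolen, W., Feenstra, T. and Grünwald, P. (2016). Robust probability updating. *Int. J. Approx. Reason.* 74.
- Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.
- Rousseeuw, P. (1984). Least median of squares regression. *JASA* 79.
- Song, A. (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.* 102.
- *A quantitative reverse Hargé inequality and applications in convex geometry.* arXiv:2612.43060.
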